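# Indirect Treatment Effects with Nonseparable Outcomes in Fixed-$T$ Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment often works in part through covariates. This paper shows that, with a fixed number of periods, a factor model for the covariates identifies this indirect effect. The outcome may be any time-varying function of current and lagged covariates and of unobservables of any dimension. Four conditions are needed: the factors are recoverable from never-treated averages; the loadings are bounded; the covariate shocks are independent of treatment timing, loadings and potential outcomes, and are the sum of a normal and a bounded vector; and a matrix rank condition holds. The distribution and serial dependence of the shocks are otherwise unknown, and completeness is not assumed. The direct effect is identified as well if mean untreated outcomes have a factor structure and similar rank conditions hold. With normal shocks and a bounded outcome, precision is governed by an explicit leverage index $L$. If $L<1$, a closed-form estimator is $\sqrt N$-consistent and asymptotically normal. If $L>1$, the minimax rate is $N^{-1/2}\exp\{\Theta(\log N/\log\log N)\}$.

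## 1 Introduction

Difference-in-differences studies often ask how much of an effect is transmitted by a given covariate. The question is hard because the same unobservables may determine who is treated, how the covariate responds, and how much the covariate matters for the outcome. In a short panel they cannot be estimated unit by unit.

Brown, Butts and Westerlund (2023), henceforth BBW, offer a solution based on the common correlated effects (CCE) method of Pesaran (2006). They impute untreated covariates from a factor model and multiply the average covariate response by an average slope. This requires a linear outcome equation with slopes that are independent of the response. The imputed covariates carry an error that does not vanish when $T$ is fixed, and in a nonlinear equation this error no longer averages out.

Other approaches also restrict the outcome. Recent work on mediation in difference-in-differences designs restricts how outcomes evolve (Ban et al., 2026; Deng et al., 2026; Huber and Oberhänsli, 2026). Work on nonseparable panels commonly assumes time homogeneity (Chernozhukov et al., 2013, 2026).

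The alternative is to model the covariates. Altonji and Matzkin (2005) and Arkhangelsky and Imbens (2022) assume that a known statistic of the covariate path removes the confounding. Deaner (2018) uses other periods as proxies, under Markov dependence and completeness. A factor model is not enough in general (D'Amour, 2019). The closest result is that of Miao et al. (2023, Theorem 1), who leave the outcome unrestricted. They assume that the joint distribution of causes and confounder is identified up to a relabeling of the confounder, and that it is complete.

The main result below, Theorem 1, needs neither of these last two assumptions. Its conditions are recoverable factors, bounded loadings, exogenous covariate shocks that are normal plus bounded, and a rank condition. The shocks can have any serial dependence within this class, and their distribution need not be identified. Nevertheless, all decompositions of the data into loadings and shocks yield the same indirect effect. This holds for any number of covariates, and the outcome needs no parallel trends, factor structure, monotonicity or time homogeneity. Proposition 1 shows that neither bounded loadings nor the rank condition can be dropped.

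Theorems 2 and 3 concern estimation when the shocks are normal and the outcome is bounded. The problem involves a deconvolution, which suggests logarithmic rates. In fact the rate is always $N^{-1/2+o(1)}$, and an explicit threshold separates designs that permit $\sqrt N$-consistency from those that do not.

Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the Appendix.

## 2 The model

There are $N$ units and $T$ periods. Unit $i$ is first treated in period $g_i$, with $g_i=\infty$ if it is never treated. Fix a treated group $g$ and a period $t\ge g$. Write $\mathbb E_d$ for expectation given $g_i=d\in\{g,\infty\}$.

Stack the $m$ potential covariates over time in the $mT$-vector $x_i(d)$. They follow

$$x_i(\infty)=F\lambda_i+v_i(\infty),\qquad x_i(g)=F\lambda_i+H\zeta_i+v_i(g).\tag{1}$$

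Here $F=[f_1,\dots,f_T]'\otimes I_m$ contains $r$ common factors, and $\lambda_i$ contains the loadings. The first equation is the covariate model of BBW. The shocks $v_i(g)$ and $v_i(\infty)$ agree before period $g$. Their means are free, so (1) includes time effects and any average response path.

The vector $\zeta_i$ is the part of the covariate response that may be related to other unobservables. The known matrix $H$ has $p\ge0$ linearly independent columns, and its pre-treatment rows are zero. For example, $H$ may consist of post-treatment dummies. Put $D=[F,H]$.

The outcome in period $s$ may depend on the covariates in periods $s-\ell,\dots,s$, for a known $\ell\in\{0,\dots,t-1\}$. Let $S_s$ select these $k=m(\ell+1)$ coordinates, and put $w_{i,s}(d)=S_sx_i(d)$ and $S=S_t$. Potential outcomes are

$$y_{i,s}(d,w)=\mathcal Y_s(d,w,U_i),\tag{2}$$

where $\mathcal Y_s$ is an unknown measurable function and $U_i$ is an unobservable of any dimension. There is no anticipation, so $y_{i,s}(g,\cdot)=y_{i,s}(\infty,\cdot)$ for $s<g$. We observe $g_i$, $x_i=x_i(g_i)$, $y_{i,s}=y_{i,s}(g_i,S_sx_i)$ and an $r$-vector of factor proxies $z_{i,s}$. The proxies may be covariates, outside variables or known factors such as a constant.

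The average treatment effect on the treated (ATT) is $\Delta_{g,t}=\iota_{g,t}+\eta_{g,t}$, where

$$\iota_{g,t}=\mathbb E_g[y_{i,t}(g,w_{i,t}(g))-y_{i,t}(g,w_{i,t}(\infty))],$$

$$\eta_{g,t}=\mathbb E_g[y_{i,t}(g,w_{i,t}(\infty))-y_{i,t}(\infty,w_{i,t}(\infty))].$$

These are the natural indirect and direct effects (Robins and Greenland, 1992) for group $g$. In the linear model of BBW they reduce to the indirect and direct ATTs defined there.

## 3 The weighted CCE estimator

The estimator is designed for normal shocks. It reweights treated units so that their observed covariates have the distribution that the untreated covariates would have had.

Let $J$ be the diagonal matrix that keeps the pre-treatment coordinates, and define

$$\Pi=F(F'JF)^{-1}F'J,\qquad A=S[F,0],\qquad B=S[F,H].$$

The vector $\Pi x_i$ is the population version of BBW's imputed covariate path. Let $\phi(\cdot\,;K)$ denote the $N(0,K)$ density.

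**Estimation procedure:**

1. Let $\hat f_s$ be the never-treated average of $z_{i,s}$, and form $\hat D,\hat\Pi,\hat A,\hat B$. Let $\hat\mu$ and $\hat\Gamma$ be the never-treated mean and covariance matrix of $x_i$.

2. Compute the average covariate response $\hat\tau=(I-\hat\Pi)(\bar x_g-\hat\mu)$, where $\bar x_g$ is the mean in group $g$.

3. With $\hat\Psi=(\hat D'\hat\Gamma^{-1}\hat D)^{-1}$, compute
$$\hat\theta_i=\hat\Psi\hat D'\hat\Gamma^{-1}(x_i-\hat\mu-\hat\tau),\quad \hat K_A=S\hat\Gamma S'-\hat A\hat\Psi\hat A',\quad \hat K_B=S\hat\Gamma S'-\hat B\hat\Psi\hat B'.$$

4. Let $\hat\iota_{g,t}$ be the group-$g$ average of $(1-\hat W_i)y_{i,t}$, where
$$\hat W_i=\frac{\phi(S(x_i-\hat\mu)-\hat A\hat\theta_i;\hat K_A)}{\phi(S(x_i-\hat\mu-\hat\tau)-\hat B\hat\theta_i;\hat K_B)}.\tag{3}$$

The procedure has no tuning parameter and fits no outcome regression. Although $\hat\theta_i$ is inconsistent for the loadings, its population version is sufficient for them under normality. Weighting conditionally on a sufficient statistic is the idea of Arkhangelsky and Imbens (2022). The numerator of (3) is chosen so that the noise in $\hat\theta_i$ is exactly offset. For non-normal shocks no such statistic is generally available, and identification needs a different argument.

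## 4 Identification and asymptotic results

### 4.1 Identification

A parameter is identified if it has the same value in all processes that satisfy the stated assumptions and generate the same distribution of observables.

**Assumption 1.** Units are independent and identically distributed, groups $g$ and $\infty$ have positive probability, and all variables $y_{i,s}(d,w_{i,s'}(d'))$ are integrable.

**Assumption 2.** $z_{i,s}$ has finite variance, $\mathbb E_\infty z_{i,s}=f_s$, and $f_1,\dots,f_{g-1}$ span $\mathbb R^r$.

Assumption 2 is the CCE rank condition, with the factors rotated to equal the proxy means. For identification, redundant proxies can simply be discarded. The estimation results presume that there are none.

**Assumption 3.** Each of $v_i(g)$ and $v_i(\infty)$ is independent of $(g_i,\lambda_i,\zeta_i,U_i)$.

Treatment timing, loadings, responses $\zeta_i$ and potential outcomes may thus depend on one another in any way. As in BBW, feedback from outcome shocks to covariate shocks is excluded. Unlike BBW, I also require the shock distribution to be the same for all units.

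**Assumption 4.** (i) $\lambda_i$ and $\zeta_i$ are bounded. (ii) $v_i(d)$ is the sum of a bounded vector and an independent $N(0,\Sigma_d)$ vector, with $\Sigma_d$ positive definite.

The bounds, the matrices $\Sigma_d$ and the distributions of the bounded vectors are unknown. Part (ii) covers every nondegenerate normal process, stationary or not, and every finite location mixture of such a process. These laws are weakly dense among all distributions on $\mathbb R^{mT}$.

**Assumption 5.** $[D,\Sigma_gS']$ has full column rank.

This says that every change in $(\lambda_i,\zeta_i)$ leaves a trace outside the window $S$, after allowing for serial correlation. It requires $T\ge r+p/m+\ell+1$. If $p=\ell=0$, then $r+1$ periods can suffice, whatever the number of covariates.

The next assumption is used only for the direct and total ATTs.

**Assumption 6.** There are a set $\mathcal S\subset\{\ell+1,\dots,g-1\}$ and weights with $f_t=\sum_{s\in\mathcal S}\omega_sf_s$. For $s\in\mathcal S\cup\{t\}$, the matrices $[D,\Sigma_gS_s']$ and $[F,\Sigma_\infty S_s']$ have full column rank, and for unknown functions $\delta_s$ and $\alpha$,

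$$\mathbb E[y_{i,s}(\infty,w)\mid g_i,\lambda_i]=\delta_s(w)+\alpha(w,g_i,\lambda_i)'f_s.$$

The outcome equation of BBW has this form, with $\delta_s(w)=\beta'w$ and $\alpha$ free of $w$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold.*

*(a) The indirect ATT $\iota_{g,t}$ is identified, and so is the distribution of $y_{i,t}(g,w_{i,t}(\infty))$ in group $g$.*

*(b) If Assumption 6 also holds, then $\eta_{g,t}$ and $\Delta_{g,t}$ are identified.*

Part (a) uses no pre-treatment or never-treated outcomes. The indirect effect can therefore be learned even when the total effect cannot.

Two obstacles arise in the proof. The potential outcome at $w$ is seen only on the slice $Sx_i=w$. In addition, rival processes may divide $x_i$ differently into loadings and shocks. The proof tilts the covariate distribution exponentially, in directions that move the loadings but leave the normal shock inside the window unchanged. Under suitable tilts, any discrepancy between two processes converges, after rescaling, to a strictly positive density. It therefore cannot vanish on the slice.

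**Proposition 1.** *(a) Let $t-\ell\ge g$. For any factors satisfying Assumption 2, and any $H$ and positive definite $\Sigma_g$ for which Assumption 5 fails, there are two observationally equivalent processes that satisfy Assumptions 1–4 and have different $\iota_{g,t}$.*

*(b) There are two such processes that satisfy Assumptions 1–5, except that $\lambda_i$ is normal rather than bounded.*

### 4.2 Estimation

**Assumption 7.** $v_i(g)$ and $v_i(\infty)$ are normal with a common covariance matrix $\Sigma$, and $y_{i,t}(g,w)\in[0,1]$.

Let $\Omega=(D'\Sigma^{-1}D)^{-1}$ and $\Sigma_w=S\Sigma S'$. Define

$$L=\max_{X\in\{A,\;2B-A\}}\ \lambda_{\max}(\Sigma_w^{-1}X\Omega X').\tag{4}$$

This is the larger of two generalized least squares leverages. One belongs to the counterfactual design point $A$, and the other to its reflection about the observed design point $B$.

The weight (3) depends on the data of other units only through a vector $\hat\gamma$ of within-group sample moments. Write $\gamma$ for its population value, $\gamma_i$ for its influence function, and $W_i=W(x_i;\gamma)$. Put

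$$\psi_i=\frac{1\{g_i=g\}}{\mathbb P(g_i=g)}\big[(1-W_i)y_{i,t}-\iota_{g,t}\big]-\mathbb E_g\Big[y_{i,t}\frac{\partial W_i}{\partial\gamma'}\Big]\gamma_i .$$

**Theorem 2.** *Under Assumptions 1–5 and 7, if $L<1$, then $\sqrt N(\hat\iota_{g,t}-\iota_{g,t})\to_dN(0,\mathbb E\psi_i^2)$ as $N\to\infty$. The sample analog of $\mathbb E\psi_i^2$ is consistent.*

The last term of $\psi_i$ includes the sampling error in the never-treated averages, which is of first order.

The next theorem shows that the threshold applies to all estimators. Fix $F,H,\Sigma$ and the group probabilities. Let $\mathcal P$ be the class of processes satisfying Assumptions 1–5 and 7 in which $|\lambda_i|$, $|\zeta_i|$, $|\mathbb Ev_i(d)|$ and the proxy variances are at most a given positive constant. Define

$$\varrho_N(c)=N^{-1/2}\exp(c\log N/\log\log N).$$

**Theorem 3.** *(a) For any value of $L$, there are a constant $C$ and an estimator of $\iota_{g,t}$ whose error is $O_p(\varrho_N(C))$ uniformly over $\mathcal P$. The estimator does not require knowledge of $F$ or $\Sigma$.*

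*(b) If $L>1$, there is a $c>0$ such that, for all large $N$ and every estimator $\tilde\iota$, even one that knows $F$ and $\Sigma$,*

$$\sup_{\mathcal P}\mathbb P\big(|\tilde\iota-\iota_{g,t}|\ge\varrho_N(c)\big)\ge1/4.$$

The estimator in (a) replaces the weight by an unbiased estimate of a polynomial approximation, a technique used for other functionals by Cai and Low (2011), among others. At $L=1$, only the upper bound is established.

## 5 Analytical illustration

Consider one covariate with unit effects, time effects and a permanent unit-specific response. Thus $f_s=1$, $\ell=0$, and $H$ is a post-treatment dummy. Let there be $T_0\ge1$ pre-treatment and $T_1$ post-treatment periods, and let $\Sigma_g=\sigma^2I$.

Suppose first that the outcome is linear with slope $\beta_i=\zeta_i$, where $\zeta_i=\pm1$ with equal probability and $v_i(g)=v_i(\infty)$. The average response and the average slope are both zero, and so is their product. Yet every treated unit has an indirect effect of one.

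Assumption 5 holds exactly when $T_1\ge2$. Under Assumptions 1–4, one pre-treatment and two post-treatment periods therefore identify the indirect ATT, for this outcome and for any other of the form (2).

Under Assumption 7, the fitted values at $A$ and $B$ are the unit's pre- and post-treatment means. Hence

$$L=\frac1{T_0}+\frac4{T_1}.$$

With $T_0=T_1=6$, the closed-form estimator is $\sqrt N$-consistent. With $T_0=T_1=4$, no estimator is uniformly $\sqrt N$-consistent, although the loss is smaller than any power of $N$. If $H$ is absent, then $A=B$, and Assumption 5 already implies $L<1$.

## 6 Conclusion

In the CCE approach, the factor model for the covariates serves to remove factors from a linear outcome equation. Under Assumptions 1–5 it does much more: it identifies the indirect ATT for arbitrary nonseparable outcomes in a short panel. With normal shocks and bounded outcomes, this generality costs at most a subpolynomial factor in the rate of convergence. For non-normal shocks I have proved identification only. Rates for that case, and finite-sample performance, remain to be studied.

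## Appendix: Proofs

Constants $c,C>0$ may change between lines, and $\mathrm i=\sqrt{-1}$. The *transform* of a finite signed measure $\nu$ is $z\mapsto\int e^{z'\theta}\nu(d\theta)$. It is entire if $\nu$ has compact support.

### A.1 Two lemmas

The first lemma is related to multivariate Müntz theorems (Berndtsson, 1978). The proof given here is direct.

**Lemma 1.** *Let $R$ be the transform of a nonzero real measure with compact support in $\mathbb R^q$. There are $a,\eta_n\in\mathbb R^q$ and $\epsilon_n\to0$ such that $R(\eta_n)\neq0$ and $R_n(z)=R(\eta_n+z)/R(\eta_n)$ satisfies*

$$R_n(z)\to e^{a'z}\ \text{locally uniformly on }\mathbb C^q,\qquad |R_n(z)|\le e^{C|z|+\epsilon_n|z|^2}.$$

*Proof.* Scale the measure to have total variation one. Let $a$ be a point of largest norm in its support, and let $\nu$ be the measure translated by $-a$. Its transform is $\tilde R(z)=e^{-a'z}R(z)$. The support of $\nu$ contains $0$, and on it $2a'\theta\le-|\theta|^2$.

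For $\rho>0$ put $G_\rho(z)=\tilde R(\rho a+z)e^{-z'z/\rho}$. Since $x'\theta-\rho|\theta|^2/2\le|x|^2/(2\rho)$,

$$|G_\rho(x+\mathrm iy)|\le\exp\{-|x|^2/(2\rho)+|y|^2/\rho\}.\tag{A1}$$

Thus $|G_\rho|$ attains a positive maximum over $\mathbb R^q$ at some $x_\rho$. Write the maximum as $e^{-\rho\delta_\rho^2}$ with $\delta_\rho\ge0$. By (A1), $|x_\rho|\le\sqrt2\rho\delta_\rho$.

For $0\le\delta\le\delta_\rho$,

$$|G_\rho(x+\mathrm iy)|\le\exp\{-\rho\delta^2+2\delta|y|+|y|^2/\rho\}.\tag{A2}$$

If $|y|\ge\rho\delta$, this follows from (A1). If $0<|y|<\rho\delta$, apply the three-lines theorem to $\varsigma\mapsto G_\rho(x+\varsigma y/|y|)$ on the strip $0\le\operatorname{Im}\varsigma\le\rho\delta$. The function is bounded there, by $e^{-\rho\delta^2}$ on the lower edge and by $e^{\rho\delta^2}$ on the upper edge.

Next, $\liminf_{\rho\to\infty}\delta_\rho=0$. Otherwise (A2) gives a $\delta>0$ with $|\tilde R(\rho a+\mathrm iy)|\le e^{2\delta|y|-\rho\delta^2}$ for all large $\rho$. For fixed $y$, the function $e^{\delta^2\varsigma}\tilde R(\varsigma a+\mathrm iy)$ is then of exponential type and bounded on the imaginary and positive real axes. By the Phragmén–Lindelöf theorem it is bounded on the right half-plane. By the Paley–Wiener theorem, the image of $e^{\mathrm iy'\theta}\nu(d\theta)$ under $\theta\mapsto a'\theta$ vanishes on $(-\delta^2,\infty)$. As $y$ is arbitrary, $\nu$ vanishes on $\{a'\theta>-\delta^2\}$. This contradicts $0\in\operatorname{supp}\nu$.

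Choose $\rho_n\to\infty$ with $\delta_n=\delta_{\rho_n}\to0$, and put $x_n=x_{\rho_n}$. By (A2), $h_n(z)=G_{\rho_n}(x_n+z)/G_{\rho_n}(x_n)$ has modulus at most $\exp(2\delta_n|z|+|z|^2/\rho_n)$. The theorems of Montel and Liouville give $h_n\to1$ locally uniformly. With $\eta_n=\rho_na+x_n$,

$$R_n(z)=e^{a'z}h_n(z)\exp\{(2x_n'z+z'z)/\rho_n\}.$$

Both claims follow because $x_n/\rho_n\to0$. ∎

**Lemma 2.** *Let $X=D\theta+V$ and $Y=Y(SX)$, with $D$ and $S$ given and $\mathbb E|Y|<\infty$. Suppose that $\theta$ is bounded, that $V$ is independent of $(\theta,Y(\cdot))$, and that $V$ is a bounded vector plus an independent nondegenerate $N(0,\Sigma)$ vector. Suppose also that $[D,\Sigma S']$ has full column rank. If two such processes give the same law of $(Y,X)$, then for almost every $w$ they give the same signed measure $\mathbb E[Y(w)1\{X\in\cdot\}]$.*

*Proof.* Index the processes by $j=1,2$. They share $\Sigma$, because $2\rho^{-2}\log\mathbb Ee^{\rho\xi'X}\to\xi'\Sigma\xi$ as $\rho\to\infty$. Hence they share $M(\xi)=e^{-\xi'\Sigma\xi/2}\mathbb Ee^{\xi'X}$, which is the transform of a compactly supported probability measure.

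*Step 1: the discrepancy.* The density $p_j$ of $V_j$ is bounded, continuous and positive. Since $\theta_j$ is bounded, $\mathbb E|Y_j(w)|<\infty$ for almost every $w$. The measure in the lemma has density $\kappa_j(w,x)=\mathbb E[Y_j(w)p_j(x-D\theta_j)]$, which is continuous in $x$. The observable measure $\mathbb E[Y1\{X\in\cdot\}]$ has density $\kappa_j(Sx,x)$. By Fubini's theorem, for almost every $w$,

$$\kappa(x):=\kappa_1(w,x)-\kappa_2(w,x)=0\quad\text{whenever }Sx=w.\tag{A3}$$

Fix such a $w$. The function $\kappa$ is the convolution of $N(0,\Sigma)$ with a compactly supported signed measure. Let $K$ be the transform of that measure. Define

$$P_j(\eta)=\mathbb E[Y_j(w)e^{\eta'\theta_j}],\quad Q_j(\eta)=\mathbb Ee^{\eta'\theta_j},\quad P=P_1Q_2-P_2Q_1,\quad Q=Q_1Q_2.$$

For real $\xi$, the bounded part of $V_j$ has transform $M(\xi)/Q_j(D'\xi)$. By independence and analytic continuation,

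$$K(\xi)Q(D'\xi)=M(\xi)P(D'\xi)\tag{A4}$$

for all complex $\xi$. It suffices to show that $P\equiv0$. Suppose not.

*Step 2: tilting.* Apply Lemma 1 to $R=PQ$. By the rank condition, there are real $\xi_n$ with $D'\xi_n=\eta_n$ and $S\Sigma\xi_n=0$. By (A4), $K(\xi_n)\ne0$. Put $K_n(z)=K(\xi_n+z)/K(\xi_n)$, define $M_n$ in the same way, and put $Q_n(z)=Q(\eta_n+z)/Q(\eta_n)$. Then

$$K_n(z)Q_n(D'z)^2=M_n(z)R_n(D'z).\tag{A5}$$

The functions $M_n$ and $Q_n$ are transforms of probability measures on fixed compact sets. They are therefore bounded by $e^{C|z|}$, and along a subsequence they converge locally uniformly to transforms $M_*$ and $Q_*$ of the same kind.

Every zero of $Q_n$ is a zero of $R_n$, whose limit has none. By Hurwitz's theorem on complex lines through the origin, $Q_*$ has no zeros. Its logarithm has real part at most $C|z|$, so $Q_*(z)=e^{a_*'z}$ with $a_*$ real. Thus

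$$K_n(z)\to M_*(z)e^{z'D(a-2a_*)}=\mathbb Ee^{z'X_*}$$

for some bounded random vector $X_*$.

*Step 3: domination.* Fix $z$, and let "av" denote the average over the points $\varsigma z$ with $\varsigma\in\mathbb C$, $|\varsigma|=2$. Since $K_n$ is entire, the Poisson inequality gives $\log|K_n(z)|\le3\operatorname{av}\log^+|K_n|$. Since $Q_n(0)=1$, Jensen's formula gives $\operatorname{av}\log^-|Q_n(D'\cdot)|\le\operatorname{av}\log^+|Q_n(D'\cdot)|$. Together with (A5), these yield

$$\log|K_n(z)|\le C|z|+C\epsilon_n|z|^2.\tag{A6}$$

*Step 4: contradiction.* Integrate $e^{\xi_n'x}\kappa(x)$ over the coordinates outside the window. The result is continuous in $Sx$ and vanishes at $w$ by (A3). Fourier inversion and $S\Sigma\xi_n=0$ give

$$\int_{\mathbb R^k}K_n(\mathrm iS'u)\exp(-u'S\Sigma S'u/2-\mathrm iu'w)\,du=0.$$

By (A6), dominated convergence applies. The limit is $(2\pi)^k\,\mathbb E\phi(w-SX_*;S\Sigma S')$, which is positive. This is a contradiction. ∎

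### A.2 Proof of Theorem 1

Assumption 2 identifies $F$, and hence $D$ and $\Pi$. Write $w_i^*=w_{i,t}(\infty)$.

(a) Apply Lemma 2 in group $g$ with $Y(w)=y_{i,t}(g,w)$. We have $\Pi F=F$, $\Pi H=0$ and $\Pi v_i(g)=\Pi v_i(\infty)$. Assumption 3 therefore gives, for real $\xi$,

$$\mathbb E_g[Y(w)e^{\xi'x_i(\infty)}]=\mathbb E_g[Y(w)e^{\xi'\Pi x_i}]\,\frac{\mathbb E_\infty e^{\xi'x_i}}{\mathbb E_\infty e^{\xi'\Pi x_i}}.$$

Indeed, both sides equal $\mathbb E_g[Y(w)e^{\xi'F\lambda_i}]\,\mathbb Ee^{\xi'v_i(\infty)}$. This use of a control-group ratio follows Bonhomme and Sauder (2011).

The right side is identified for almost every $w$. It determines the measure $\mathbb E_g[Y(w)1\{w_i^*\in\cdot\}]$, and hence its continuous density $\pi(w,\cdot)$. By independence and Fubini's theorem, $\mathbb E_gY(w_i^*)=\int\pi(w,w)\,dw$. This identifies $\iota_{g,t}=\mathbb E_gy_{i,t}-\mathbb E_gY(w_i^*)$. Replacing $Y(w)$ by $1\{Y(w)\le y\}$ identifies the distribution. Taking $Y\equiv1$ identifies the law of $w_i^*$ in group $g$.

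(b) For $s\in\mathcal S$, apply Lemma 2 in group $g$ with window $S_s$ and $Y(w)=y_{i,s}(\infty,w)$. The argument in (a) then identifies $\mathbb E_gy_{i,s}(\infty,w_i^*)$. By Assumption 6,

$$\delta(w)=\mathbb E\Big[y_{i,t}(\infty,w)-\sum_{s\in\mathcal S}\omega_sy_{i,s}(\infty,w)\,\Big|\,g_i,\lambda_i\Big]$$

is nonrandom. Lemma 2, applied in the never-treated group with $F$ in place of $D$, identifies it almost everywhere. By Assumption 3,

$$\mathbb E_gy_{i,t}(\infty,w_i^*)=\sum_{s\in\mathcal S}\omega_s\mathbb E_gy_{i,s}(\infty,w_i^*)+\mathbb E_g\delta(w_i^*),$$

and all terms on the right are identified. ∎

### A.3 Proof of Proposition 1

Let $\theta=(\lambda',\zeta')'$, $z_{i,s}=f_s$ and $v_i(g)=v_i(\infty)+\tau$ for a constant $\tau$. Set all potential outcomes to zero except

$$y_{i,t}(g,w)=1\{\tilde U_i\le1/2+h(w,\theta_i)\},\tag{A7}$$

where $\tilde U_i$ is an independent uniform variable and $|h|\le1/2$. In each part, $h=0$ is compared with a nonzero $h$.

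(a) Take $v_i(\infty)\sim N(0,\Sigma)$ with $\Sigma=\Sigma_g$. Since $D$ has full column rank, failure of Assumption 5 gives $D\theta_1=\Sigma S'u$ with $\theta_1,u\ne0$. Let $\theta$ equal $0$ or $\theta_1$ with equal probability. The likelihood ratio of these two values depends on $x_i$ only through $w=Sx_i$. The law of $x_i$ given $w$ is therefore free of $\theta$.

Put $h(w,\theta)=\pm\varepsilon1\{|w|\le\epsilon\}/\phi(w-S\tau-B\theta;\Sigma_w)$, with the plus sign at $\theta_1$ and the minus sign at $0$. The observed law is unchanged. Define

$$q(w,\theta)=\log\phi(w-A\theta;\Sigma_w)-\log\phi(w-S\tau-B\theta;\Sigma_w).\tag{A8}$$

The indirect ATT changes by $-\frac\varepsilon2\int_{|w|\le\epsilon}(e^{q(w,\theta_1)}-e^{q(w,0)})\,dw$. Now $q(0,\theta_1)-q(0,0)$ equals $u'S\tau$ plus a term free of $\tau$. Since $t-\ell\ge g$, we can choose $S\tau$ to make this difference nonzero. Taking $\epsilon$ and $\varepsilon$ small proves the claim.

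(b) Let $T=g=t=2$, $m=1$, $f_s=1$ and $\ell=p=0$. Let $\lambda\sim N(0,1)$, with density $\phi$. Let $v_i(g)$ be $N(0,I_2)$ plus a vector equal to $(0,0)'$ or $(1/3,1)'$ with equal probability, and let $\tau=(0,\tau_2)'$. Put

$$\chi(u)=\sin(3\pi u)e^{-u^2-u},\qquad h(w,\lambda)=\varepsilon1\{0\le w\le1\}\chi(\lambda-w)/\phi(\lambda).$$

Then $|h|\le1/2$ for small $\varepsilon$. Direct calculation gives $\chi(u+\frac13)\phi(u+\frac13)=-\chi(u)\phi(u+1)$. Hence, for all $w$ and $x_1$,

$$\int\chi(\lambda-w)\big[\phi(w-\lambda)\phi(x_1-\lambda)+\phi(w-\lambda-1)\phi(x_1-\lambda-\tfrac13)\big]d\lambda=0,$$

so the observed law is unchanged. The indirect ATT changes by $-\varepsilon(\chi*p_2)(\tau_2)$, where $p_2$ is the density of the second coordinate of $v_i(g)$. The Fourier transform of $\chi*p_2$ is a product of nonzero entire functions. The change is therefore nonzero for some $\tau_2$. ∎

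### A.4 Proof of Theorem 2

Let $\mu,\tau,\Gamma$ be the limits of $\hat\mu,\hat\tau,\hat\Gamma$, and let $\theta_i$ stack $\lambda_i-\mathbb E_\infty\lambda_i$ and $\zeta_i-\mathbb E_g\zeta_i$. In group $g$, given $(\theta_i,U_i)$,

$$x_i\sim N(\mu+\tau+D\theta_i,\Sigma),\qquad w_{i,t}(\infty)\sim N(S\mu+A\theta_i,\Sigma_w).\tag{A9}$$

We have $\Gamma=\Sigma+D\Xi D'$, where $\Xi=\operatorname{diag}(\operatorname{Var}_\infty\lambda_i,0)$. Hence $\Psi=\Omega+\Xi$ and $\Psi D'\Gamma^{-1}=\Omega D'\Sigma^{-1}$. Also $A\Xi A'=B\Xi B'$. At the population parameters, therefore, $K_X=\Sigma_w-X\Omega X'$ for $X=A,B$, and $\hat\theta_i\sim N(\theta_i,\Omega)$ given $(\theta_i,U_i)$. Define

$$\mathcal C_X=\begin{bmatrix}\Sigma_w&X\Omega\\ \Omega X'&\Omega\end{bmatrix}.$$

The condition $L<1$ says that $\mathcal C_A$ and $\mathcal C_{2B-A}=2\mathcal C_B-\mathcal C_A$ are positive definite. So is their average $\mathcal C_B$.

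Given $(\theta_i,U_i)$, the pair $(S(x_i-\mu),\hat\theta_i)$ is normal with mean $(S\tau+B\theta_i,\theta_i)$ and covariance $\mathcal C_B$. Consider also the normal law with mean $(A\theta_i,\theta_i)$ and covariance $\mathcal C_A$. The two laws have the same second marginal. The likelihood ratio of the latter to the former is thus the ratio of conditional densities, which is $W_i$. By (A9),

$$\mathbb E_g[W_iy_{i,t}]=\mathbb E_gy_{i,t}(g,w_{i,t}(\infty)).$$

This likelihood ratio has a finite moment of order $b>1$ if $b\,\mathcal C_B-(b-1)\mathcal C_A$ is positive definite. That holds at $b=2$, and hence for some $b>2$. Since $\theta_i$ is bounded, $\mathbb E_gW_i^b<\infty$.

Finally, $\log W(x;\gamma)$ is quadratic in $x$, with coefficients that are smooth in $\gamma$. For any $\epsilon>0$, the weight and its first two derivatives are therefore bounded by $CW_ie^{\epsilon|x_i|^2}$ on a small neighborhood of $\gamma$. For small $\epsilon$ this envelope is square integrable, by Hölder's inequality. A Taylor expansion gives

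$$\sqrt N(\hat\iota_{g,t}-\iota_{g,t})=N^{-1/2}\sum_i\psi_i+o_p(1).$$

The central limit theorem gives the first claim. The uniform law of large numbers, with the same envelope, gives the second. ∎

### A.5 Proof of Theorem 3

Write $w=S(x_i-\mu)$. Assumption 5 makes $\Lambda=\Omega^{-1}-B'\Sigma_w^{-1}B$ positive definite. Under (A9), computing means and covariances shows that

$$\tilde\theta=\Lambda^{-1}(D'\Sigma^{-1}-B'\Sigma_w^{-1}S)(x_i-\mu-\tau)$$

is $N(\theta,\Lambda^{-1})$ and independent of $w$, given $(\theta,U)$.

**Part (a).** *Known parameters.* For later use, allow $\theta$ to be a bounded vector plus an independent centered normal vector whose covariance has small norm $\epsilon$. With $q$ as in (A8), the counterfactual mean is $\mathbb E_g[y_{i,t}e^{q(w,\theta)}]$. The function $q$ is a polynomial, and $|q(w,\theta)|\le C(1+|\theta|)(1+|\theta|+|w|)$ even for complex $\theta$. Define the real weight

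$$W^{(n)}=\mathbb E_Z\sum_{j=0}^n\frac{q(w,\tilde\theta+\mathrm iZ)^j}{j!},\qquad Z\sim N(0,\Lambda^{-1}).$$

If $Z^*$ is an independent copy of $Z$, any polynomial evaluated at $\theta+Z^*+\mathrm iZ$ has mean equal to its value at $\theta$. Thus $\mathbb E[W^{(n)}\mid w,\theta,U]=\sum_{j\le n}q(w,\theta)^j/j!$.

Normal moment bounds give $\|W^{(n)}\|_4\le\sum_{j\le n}(Cj)^j/j!\le C^n$. They also give $\|q(w,\theta)\|_{2n+2}\le C(1+\sqrt{n\epsilon})\sqrt n$ and, for small $\epsilon$, $\mathbb Ee^{2|q|}\le C$. By the Cauchy–Schwarz inequality, the bias of $W^{(n)}y_{i,t}$ is at most

$$\frac{\mathbb E[|q|^{n+1}e^{|q|}]}{(n+1)!}\le\big[C(n^{-1/2}+\sqrt\epsilon)\big]^{n+1}.$$

Take $n=\lceil5\log N/\log\log N\rceil$. If $\epsilon\le2(\log N)^{-1/4}$, the bias is at most $C^nN^{-5/8}$. The group average of $(1-W^{(n)})y_{i,t}$ has standard deviation $O(C^nN^{-1/2})$. Both are $O(\varrho_N(C))$.

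*Unknown parameters.* On half of the sample, compute $\hat F,\hat\mu,\hat\tau,\hat\Gamma$. Their errors are $O_p(N^{-1/2})$.

Let $\rho=(\log N)^{1/3}$. For fixed $u$, the never-treated average of $e^{\rho u'x_i}$ has relative variance $e^{O(\rho^2)}/N\to0$. Its logarithm times $2/\rho^2$ is therefore $u'\Sigma u+O_p(1/\rho)$. Polarization gives an estimator $\tilde\Sigma=\Sigma+O_p(1/\rho)$. With $\hat F^+$ the pseudoinverse, put

$$\hat\Phi=\hat F^+(\hat\Gamma-\tilde\Sigma)\hat F^{+\prime}+(\log N)^{-1/4}I,\qquad\hat\Sigma=\hat\Gamma-\hat F\hat\Phi\hat F'.$$

Then $\hat\Sigma\to_p\Sigma$. With probability tending to one, $\Phi_N=\hat\Phi-\operatorname{Var}_\infty\lambda_i$ is positive semidefinite with norm at most $2(\log N)^{-1/4}$. Moreover,

$$\hat\Sigma+\hat F\Phi_N\hat F'=\Sigma+O_p(N^{-1/2}).\tag{A10}$$

Compute $W^{(n)}$ from $(\hat F,\hat\mu,\hat\tau,\hat\Sigma)$, and average $(1-W^{(n)})y_{i,t}$ over group $g$ in the other half.

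Condition on the first half. Consider the working model with these estimated parameters, in which an independent $N(0,\Phi_N)$ vector is added to $\lambda_i$. The bounds for known parameters hold in this model. Given the original $(\theta_i,U_i)$, the true and working laws of $x_i$ are normal, and by (A10) their $\chi^2$ divergence is $O_p(1/N)$. The same is true for $w_{i,t}(\infty)$.

Passing to the true model therefore changes the target by $O_p(N^{-1/2})$. By the Cauchy–Schwarz inequality, it changes the mean of the summand by $O_p(C^nN^{-1/2})$ and leaves its second moment $O_p(C^n)$. All bounds are uniform over $\mathcal P$.

**Part (b).** Take $\mu=\tau=0$, use the construction (A7), and rescale $w$ so that $\Sigma_w=I$. Write $\phi$ for standard normal densities.

*Step 1: a difficult direction.* Since $L>1$, there is a $\theta_1$ with $\theta_1'\Lambda\theta_1=1$ such that $|A\theta_1|^2$ or $|(2B-A)\theta_1|^2$ exceeds $1+|B\theta_1|^2$. Put $l=(A-B)\theta_1$ and $b=|B\theta_1|^2-|A\theta_1|^2$. The two cases read $-b>1$ and $2|l|^2+b>1$. In either case,

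$$\beta:=|l|^2+\big||l|^2+b\big|>1.$$

Restrict $\theta$ to the line $\vartheta\theta_1$. Given $\vartheta$, the variables $w\sim N(\vartheta B\theta_1,I)$ and $u=\theta_1'\Lambda\tilde\theta\sim N(\vartheta,1)$ are independent, and together they are sufficient. Expand

$$e(w,\vartheta):=e^{q(w,\vartheta\theta_1)}=\exp(\vartheta l'w+b\vartheta^2/2)=\sum_ne_n(w)\vartheta^n/n!.$$

Norms and inner products below are in $L^2(\phi)$. We have

$$\langle e(\cdot,\vartheta),e(\cdot,\vartheta')\rangle=\exp\{|l|^2\vartheta\vartheta'+(|l|^2+b)(\vartheta^2+\vartheta'^2)/2\}.$$

Comparing coefficients of $(\vartheta\vartheta')^n$ gives

$$\|e_n\|^2=\frac{n!}{2\pi}\int_0^{2\pi}\big[|l|^2+(|l|^2+b)\cos s\big]^nds.$$

Thus $\|e_n\|^2\le n!\beta^n$ for all $n$, and $\|e_n\|^2\ge c\,n!\beta^n/n$ for even $n\ge2$. From now on, $n$ is even and large.

*Step 2: finite differences.* Let $\vartheta_j=j/n^3$ for $j=0,\dots,n$, and define

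$$\nabla f=\sum_jd_jf(\vartheta_j),\qquad d_j=(-1)^{n-j}\binom njn^{3n}.$$

Then $\nabla f$ is a weighted average of $f^{(n)}$ over $[0,n^{-2}]$. Since $(n+j)!\le n!\,j!\,(n+1)^j$,

$$\|\nabla e-e_n\|\le\sum_{j\ge1}\frac{\|e_{n+j}\|}{n^{2j}j!}=O(n^{-3/2})\sqrt{n!\beta^n}=o(\|e_n\|).$$

The same calculation for $\phi(u-\vartheta)/\phi(u)=e^{\vartheta u-\vartheta^2/2}$ gives $\int[\nabla\phi(u-\cdot)]^2/\phi(u)\,du\le2n!$.

Put $\alpha(w)=e_n(w)1\{|w|\le n\}/\|e_n\|$. Since $e_n$ is a polynomial of degree at most $n$, Gaussian hypercontractivity gives $\|e_n\|_4\le3^{n/2}\|e_n\|$. The event $|w|>n$ has probability $O(e^{-n^2/4})$, so the truncation is negligible and $\langle\alpha,\nabla e\rangle\ge\|e_n\|/2$. Cauchy's estimate gives $|e_n(w)|\le n!e^{Cn}$ for $|w|\le n$, and hence $|\alpha|\le n^n$.

*Step 3: two processes.* Let $\vartheta$ be uniform on $\{\vartheta_0,\dots,\vartheta_n\}$. Compare $h=0$ with

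$$h(w,\vartheta_j\theta_1)=\frac{\varepsilon(n+1)d_j\alpha(w)\phi(w)}{\phi(w-\vartheta_jB\theta_1)},\qquad\varepsilon^2=\frac1{16N(n+1)n!}.$$

Let $n$ be the largest even integer below $\log N/(11\log\log N)$. Then $|h|\le\varepsilon n^{5n}\le N^{-1/22}$, so both processes belong to $\mathcal P$ for large $N$.

In group $g$, the two densities of $(w,u,y)$ differ by $\pm\varepsilon\alpha(w)\phi(w)\nabla\phi(u-\cdot)$. Under $h=0$, the density is at least $\phi(w)\phi(u)/(2n+2)$. The remaining data have the same conditional law under both processes. The $\chi^2$ divergence per unit is therefore at most $8(n+1)n!\varepsilon^2=1/(2N)$. The total variation distance between the two samples is then at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

Since $\sum_jd_j=0$, the processes have the same $\mathbb E_gy_{i,t}$. Their indirect ATTs differ in absolute value by

$$\varepsilon\langle\alpha,\nabla e\rangle\ge\frac{c\,\beta^{n/2}}{n\sqrt N}.$$

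Because $\beta>1$, this exceeds $2\varrho_N(c')$ for some $c'>0$ and all large $N$. Le Cam's two-point inequality completes the proof. ∎
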